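# WHEN DOES PROXSGD AVOID SADDLE POINTS? THE PRICE OF TWO LEARNING RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ProxSGD trains neural networks under regularization and constraints with two learning rates, $\epsilon_t$ for the weights and $\rho_t$ for the momentum. Its convergence theorem requires $\epsilon_t/\rho_t\to0$. In this paper, we show that this requirement can make a saddle point attractive. For regular schedules with $\epsilon_t/\rho_t\to0$, ProxSGD avoids all strongly isolated saddle points with probability 1 if and only if $\sum_t\epsilon_t\exp(-c\rho_t/\epsilon_t)=\infty$ for every $c>0$. Sufficiency holds for noise of full rank, any convex regularization and any bounded adaptive gain, and it needs neither strict complementarity nor an active manifold. When the condition fails, there is a box-constrained quadratic program with unbiased isotropic noise on which, with probability close to 1, ProxSGD converges to a strict saddle from every initial point, including the global minimizer. This happens for all power laws $\epsilon_t\propto t^{-\alpha}$, $\rho_t\propto t^{-\beta}$ with $0<\beta<\alpha<1$.

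## 1 INTRODUCTION

Training a structured neural network leads to the problem

$$\underset{x\in\mathbb X\subseteq\mathbb R^n}{\text{minimize}}\quad f(x)+r(x),\tag{1}$$

with a smooth nonconvex loss $f$, a convex regularization $r$ and a convex compact set $\mathbb X$. The ProxSGD algorithm of Yang et al. (2020), which builds on Ruszczyński (1980), starts from $v_{-1}=0$ and uses stochastic gradients $g_t$ as follows:

$$\begin{aligned}
v_t&=(1-\rho_t)v_{t-1}+\rho_tg_t,\\
\hat x_t&=\arg\min_{x\in\mathbb X}\Big\{v_t^T(x-x_t)+\tfrac12(x-x_t)^T\mathrm{diag}(\tau_t)(x-x_t)+r(x)\Big\},\\
x_{t+1}&=x_t+\epsilon_t(\hat x_t-x_t).
\end{aligned}\tag{2}$$

The gain $\tau_t$ may be adaptive, as in ADAM. Their theorem states that all limit points are stationary with probability (w.p.) 1 when

$$\textstyle\sum\epsilon_t=\sum\rho_t=\infty,\qquad\sum(\epsilon_t^2+\rho_t^2)<\infty,\qquad\epsilon_t/\rho_t\to0.\tag{3}$$

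They regard the last condition as mainly theoretical, and their experiments use a constant ratio. We ask whether this condition has a cost: does the ratio of the two learning rates determine *which* stationary points can be limits?

For smooth unconstrained problems, unbiased noise that excites the unstable directions prevents convergence to strict saddles (Pemantle, 1990; Brandière & Duflo, 1996). Davis et al. (2021), Bianchi et al. (2023) and Qiu et al. (2026) extend avoidance to nonsmooth problems. They assume that the saddle lies on an active manifold, which for bound constraints and the $\ell_1$-norm amounts to strict complementarity.

Without this assumption, projected gradient descent can converge to a strict saddle from a set of positive measure. This was shown by Nouiehed et al. (2018), who conjectured that noise would not help. Specially designed methods can do better, see Avdiukhin & Yaroslavtsev (2023) for a moderate number of linear constraints and the preprint arXiv:2612.49702 for sparse optimization. For proximal methods with gradient averaging, Ghadimi et al. (2020) and Gao et al. (2024) allow a constant ratio, but their guarantees are of first order.

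In this paper, we show that saddle avoidance by ProxSGD is governed by the condition

$$\sum_{t=0}^\infty\epsilon_t\exp\Big(-c\,\frac{\rho_t}{\epsilon_t}\Big)=\infty\quad\text{for every }c>0.\tag{4}$$

Under (4), the algorithm avoids every strongly isolated saddle, whether or not it has an active manifold (Theorem 1). Without (4), a saddle can attract all initial points (Theorem 2). The form of (4) recalls the criterion of Hajek (1988) for simulated annealing, with $\epsilon_t/\rho_t$ as the temperature. Here, however, the objective has no barrier around the saddle. The barrier is created by the algorithm.

## 2 SADDLE AVOIDANCE OF THE PROXSGD ALGORITHM

**Background and setup.** Let $h$ be the sum of $r$ and the indicator function of $\mathbb X$. Write $U=f+h$, $\partial U=\nabla f+\partial h$ and $\theta_t=\epsilon_t/\rho_t$. The following assumptions are in force throughout.

- $\mathbb X$ is convex and compact, $r$ is convex and lower semicontinuous, and $x_0$ is a fixed point of $\mathbb X$ with $r(x_0)$ finite. The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb X$, with $L>0$.
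- There is a filtration such that $g_t$ and $\tau_t$ are $\mathcal F_{t+1}$-measurable. The noise $\xi_t=g_t-\nabla f(x_t)$ satisfies $\mathbb E[\xi_t|\mathcal F_t]=0$ and $\|\xi_t\|\le\bar\sigma$. This holds for minibatches drawn from a finite training set.
- All entries of $\tau_t$ lie in a fixed interval $[m,M]$ with $m>0$. The gain is otherwise arbitrary and may depend on $g_t$.
- The schedule is *regular*: $\epsilon_t\in(0,1)$ and $\rho_t\in(0,1]$ are deterministic, nonincreasing and tend to 0, $\theta_t$ is bounded, and
$$\epsilon_{t+1}/\epsilon_t=1-o(\epsilon_t),\qquad\rho_{t+1}/\rho_t=1-o(\epsilon_t).\tag{5}$$

**Saddle points.** A point $x^\star$ is stationary if $0\in\partial U(x^\star)$, and it is a *saddle* if in addition it is not a local minimizer. We call a stationary point *strongly isolated* if, for some $\gamma>0$,

$$\mathrm{dist}(0,\partial U(x))\ge\gamma\|x-x^\star\|\quad\text{for all }x\text{ near }x^\star.\tag{6}$$

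This property is known as strong metric subregularity. For twice continuously differentiable unconstrained problems it says that the Hessian is invertible. When $f$ is quadratic and $r$ and $\mathbb X$ are polyhedral, it holds at every isolated stationary point (Dontchev & Rockafellar, 2009, Section 3I).

The noise is *exciting* at $x^\star$ if, for some $\lambda>0$, we have $\Sigma_t:=\mathbb E[\xi_t\xi_t^T|\mathcal F_t]\succeq\lambda I$ whenever $x_t$ lies in a fixed neighborhood of $x^\star$.

**Rectified noise.** The following intuition is not used in the proofs. The momentum has an error of order $\sqrt{\rho_t}$. At a constraint that is active with zero multiplier, the subproblem in (2) clips this error on one side. The averaging step turns the remainder into a steady inward displacement of order $\sqrt{\rho_t}$, around which $x_t$ fluctuates only by order $\sqrt{\epsilon_t}$. The displacement can block a descent direction, and a fluctuation that cancels it has probability about $\exp(-c\rho_t/\epsilon_t)$. Condition (4) says that such fluctuations keep occurring.

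**Theorem 1.** *Assume (4), and that $\theta_t\le m/(8L)$ for all large $t$.*

*(i) If $x^\star$ is a strongly isolated saddle at which the noise is exciting, then $\mathbb P(x_t\to x^\star)=0$.*

*(ii) If $\sum\epsilon_t\rho_t<\infty$, all stationary points are strongly isolated, and the noise is exciting at every saddle, then $x_t$ converges to a local minimizer of (1) w.p.1.*

*Proof.* The full proof is in Appendix A. Its main step tilts the law of the noise so that ProxSGD temporarily minimizes a strongly convex majorant of $U$. This takes the iterate below the level $U(x^\star)$ at an entropy cost $O(\rho_t/\epsilon_t)$, and from there it is likely to leave. □

We add three comments. First, the bound on $\theta_t$ and the summability in (ii) both follow from (3). Second, a constant ratio $\theta_t\le m/(8L)$ always satisfies (4). Third, the theorem assumes no second derivative of $f$ and no structure of $r$ or $\mathbb X$ beyond convexity. It does assume (6) and noise of full rank, so it does not subsume the results on active manifolds.

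## 3 A QUADRATIC PROGRAM THAT TRAPS PROXSGD

### 3.1 The Problem and Its Attracting Saddle

Let $n=k+1$ and write $x=(u,y)$ with $u\in\mathbb R^k$ and $y\in\mathbb R$. We take $\mathbb X=[0,1]^n$, $r=0$ and

$$f(x)=\tfrac12\|u\|^2+py-\tfrac12y^2+b^Tx,\qquad p=\frac1{\sqrt k}\sum_{i=1}^ku_i.\tag{7}$$

Here $L=\sqrt2$ in every dimension. The stochastic gradient is $g_t=\nabla f(x_t)+\sigma\zeta_t$, where the $\zeta_t$ are independent and uniform on $\{-1,1\}^n$. This corresponds to the finite training set of losses $f(x)+\sigma\zeta^Tx$.

Suppose $b=0$. Since $p\le\|u\|$, every feasible point with $y<1$ satisfies

$$\mathrm{dist}(0,\partial U(x))^2\ge\|u\|^2+(p-y)^2\,1_{y>0}\ge\|x\|^2/3.\tag{8}$$

When $y=1$, stationarity forces $u=0$. There are therefore exactly two stationary points, both strongly isolated. One is the global minimizer $(0,1)$. The other is the origin, which is a strict saddle because $f(0,y)=-y^2/2$. All multipliers at the origin vanish. Under (3) and (4), Theorem 1 shows that ProxSGD converges to the global minimizer w.p.1, for every $n$.

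**Theorem 2.** *Assume that (4) fails. Fix $\sigma>0$, $0<m\le M$ and $\pi<1$. There are constants $n_0,K,c_1>0$ such that, for each $n\ge n_0$, the following hold on an event of probability at least $\pi$, simultaneously for all $x_0\in\mathbb X$ and all gain sequences with entries in $[m,M]$.*

*(i) If $b=0$, then $x_t\to0$.*

*(ii) For any $b$, we have $y_t\le K\sqrt{\rho_t}$ as long as $\|b\|_\infty\le c_1\sqrt{\rho_t}$.*

*Proof.* The full proof is in Appendix B. When (4) fails, the rectified noise keeps $p_t$ above a multiple of $\sqrt{k\rho_t}$ forever. The partial derivative $p-y$ then holds $y$ near zero. □

**Robustness.** A small perturbation of the problem does not give a quick escape. If $b=(0,\dots,0,-\varsigma)$ with $\varsigma>0$, the global minimizer is the only stationary point. Nevertheless, for $\rho_t\asymp t^{-\beta}$, the bound in (ii) persists for order $\varsigma^{-2/\beta}$ iterations as $\varsigma\to0$.

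**The ADAM gain.** Let $b=0$ and multiply the box and $\sigma$ by $R>0$. For a given gain sequence, this multiplies all iterates and gradients by $R$. When $R$ is small, the ADAM gain with stabilizer $\delta_0$ stays in $[\delta_0,2\delta_0]$. Part (i) thus also applies to the gain used in the experiments of Yang et al. (2020).

**Sparse training.** Let $b=0$ and consider the loss $f(x)-\mu\mathbf 1^Tx$ with $r=\mu\|x\|_1$ on $[-1,1]^n$, where $\mu\ge\sqrt n+\sigma$. If $\rho_0=1$ and $x_0\ge0$, soft-thresholding never returns a negative value, and the iterates coincide with those for (7). The same trap therefore occurs under $\ell_1$-regularization.

### 3.2 Consequences for the Learning Rates

Theorems 1 and 2 together give an exact criterion.

**Corollary 1.** *For a regular schedule with $\epsilon_t/\rho_t\to0$, the following are equivalent.*

*(a) Condition (4) holds.*

*(b) For every problem and gain, each strongly isolated saddle with exciting noise is the limit of ProxSGD with probability 0.*

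*(c) Statement (b) holds for box-constrained quadratic programs with $\tau_t=\mathbf 1$.*

Table 1 applies the results to regular schedules with $\epsilon_t\asymp t^{-\alpha}$ and $1/2<\alpha<1$. Conditions (3) and (4) are compatible, but no pair of pure power laws in this range satisfies both.

| $\rho_t/\epsilon_t$ | satisfies (3) | strongly isolated saddles |
|---|---|---|
| constant, at least $8L/m$ | no | avoided w.p.1 |
| $(\log t)^q$, $0<q<1$ | yes | avoided w.p.1 |
| $(\log t)^q$, $q\ge1$ | yes | can attract every initial point |
| $t^{\alpha-\beta}$, $1/2<\beta<\alpha$ | yes | can attract every initial point |

Table 1: The ratio of the learning rates and saddle avoidance under exciting noise.

## 4 CONCLUDING REMARKS

We have characterized the regular two-timescale schedules under which ProxSGD avoids strongly isolated saddles. The ratio $\epsilon_t/\rho_t$ acts as a temperature, and lowering it too quickly can freeze the iterates at a point that is not a local minimizer. This gives a theoretical reason to prefer a small constant ratio. Theorem 1 is asymptotic and provides no polynomial bound on the escape time. Saddles that violate (6), and the schedule $\epsilon_t\asymp1/t$, are not covered.

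## A APPENDIX: PROOF OF THEOREM 1

We write $a^\pm=\max(\pm a,0)$. The positive constants $c$ and $C$ may change from line to line. A *block* is an index set $I=\{s,\dots,s'-1\}$, and its *length* is $\sum_{t\in I}\epsilon_t$. Regularity has three consequences.

**(F1)** We have $\sum\epsilon_t=\infty$, since $1/\epsilon_{t+1}-1/\epsilon_t\to0$. On blocks of bounded length, the ratios $\epsilon_t/\epsilon_s$, $\rho_t/\rho_s$ and $\theta_t/\theta_s$ tend to 1 as $s\to\infty$, uniformly in $s\le t\le s'$.

**(F2)** If $q>0$ and $0\le a_{t+1}\le(1-c\epsilon_t)a_t+C\epsilon_t\rho_t^q$ for large $t$, then $a_t=O(\rho_t^q)$. To see this, divide by $\rho_{t+1}^q$ and use (5).

**(F3)** The momentum weights $w_{t,j}=\rho_j\prod_{i=j+1}^t(1-\rho_i)$, $j\le t$, satisfy $\sum_jw_{t,j}\le1$ and $w_{t,j}\le C\rho_t$. Indeed, $w_{t,j}/\rho_t$ is a product of factors $(1-\rho_i)\rho_{i-1}/\rho_i$, and only finitely many of these exceed 1.

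We first prove a pathwise descent inequality. Its potential, the objective plus a squared momentum error, is of the kind used by Ghadimi et al. (2020) and Gao et al. (2024).

Let $F$ have a $3L$-Lipschitz gradient, let $x^\circ$ be a stationary point of $U_F=F+h$, and fix a starting time $s$. For the iterates (2) and $t\ge s$, define $\eta_{s-1}=0$ and

$$\begin{aligned}
\eta_t&=\textstyle\sum_{j=s}^tw_{t,j}(g_j-\nabla F(x_j)),&e_t&=v_{t-1}-\eta_{t-1}-\nabla F(x_t),\\
W_t&=U_F(x_t)-U_F(x^\circ)+\tfrac{\theta_t}m\|e_t\|^2,&H_t&=|W_t|+\|x_t-x^\circ\|^2+\|e_t\|^2.
\end{aligned}$$

Also let $d_t=\hat x_t-x_t$ and $\Delta_t=h(x_t)-h(\hat x_t)-v_t^Td_t$.

**Lemma 1.** *Suppose $\theta_t\le m/(8L)$ eventually. Then $\Delta_t\ge m\|d_t\|^2$, and for all $t\ge s$ beyond a time that depends only on $L$, $m$ and the schedule,*

$$W_{t+1}\le W_t-\epsilon_t\Big(\frac{\Delta_t}5+\frac{\|e_t\|^2}{4m}\Big)+\frac2m\epsilon_t\|\eta_t\|^2.\tag{9}$$

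*If also $\mathrm{dist}(0,\partial U_F(x))\ge\gamma\|x-x^\circ\|$ whenever $\|x-x_t\|\le\delta$, then*

$$W_{t+1}\le W_t-c\epsilon_tH_t+C\epsilon_t\|\eta_t\|^2,\tag{10}$$

*where $c\le1$ and $C$ depend only on $L,m,M,\gamma,\delta$ and the diameter of $\mathbb X$.*

*Proof.* Let $T_t=\mathrm{diag}(\tau_t)$. Optimality of $\hat x_t$ gives

$$-v_t-T_td_t\in\partial h(\hat x_t),\tag{11}$$

so $\Delta_t\ge d_t^TT_td_t\ge m\|d_t\|^2$. The definitions yield

$$v_t-\nabla F(x_t)=(1-\rho_t)e_t+\eta_t,\qquad e_{t+1}=(1-\rho_t)e_t+\nabla F(x_t)-\nabla F(x_{t+1}).$$

By the descent lemma, the convexity of $h$ and Young's inequality,

$$U_F(x_{t+1})-U_F(x_t)\le\epsilon_t\Big(-\Delta_t+\frac{\|e_t\|^2}{2m}+\frac{2\|\eta_t\|^2}m+\Big(\frac{5m}8+\frac{3L\epsilon_t}2\Big)\|d_t\|^2\Big).$$

Convexity of the squared norm gives $\|e_{t+1}\|^2\le(1-\rho_t)\|e_t\|^2+9L^2\epsilon_t\theta_t\|d_t\|^2$. Hence

$$\frac{\theta_t}m\|e_{t+1}\|^2\le\frac{\theta_t-\epsilon_t}m\|e_t\|^2+\frac{9m}{64}\epsilon_t\|d_t\|^2.$$

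Multiply this by $\theta_{t+1}/\theta_t=1+o(\epsilon_t)$ and add the previous display. Since $5/8+9/64<4/5$, we obtain (9).

For (10), we drop the index $t$. By (11),

$$\mathrm{dist}(0,\partial U_F(\hat x))\le(3L+M)\|d\|+\|e\|+\|\eta\|.\tag{12}$$

If $\|d\|\le\delta$, the hypothesis applies at $\hat x$. Otherwise $\|x-x^\circ\|\le\mathrm{diam}(\mathbb X)\|d\|/\delta$. In both cases $\|x-x^\circ\|\le C(\|d\|+\|e\|+\|\eta\|)$.

Stationarity of $x^\circ$ gives $U_F(x)-U_F(x^\circ)\ge-\frac{3L}2\|x-x^\circ\|^2$. The subgradient inequality for (11), evaluated at $x^\circ$, gives

$$U_F(x)-U_F(x^\circ)\le\Delta+(\nabla F(x)-v)^T(x-x^\circ)-d^TT(\hat x-x^\circ)+\tfrac{3L}2\|x-x^\circ\|^2.$$

Thus $H\le C(\Delta+\|e\|^2+\|\eta\|^2)$, and (10) follows from (9). □

**Proof of part (i).** Normalize $U(x^\star)=0$. Let $B$ be the closed ball of radius $\delta$ around $x^\star$. Choose $\delta$ so small that (6) holds within distance $2\delta$ of $x^\star$, that $\Sigma_t\succeq\lambda I$ when $x_t\in B$, and that $8L\delta\bar\sigma\le\lambda$.

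Fix a large $t_0$ and let $A=\{x_t\in B\text{ for all }t\ge t_0\}$. It suffices to show $\mathbb P(A)=0$. Define

$$\begin{aligned}
V_t&=U(x_t)+\tfrac{\theta_t}m\|v_{t-1}-\nabla f(x_t)\|^2,\\
J_t&=|U(x_t)|+\|x_t-x^\star\|^2+\|v_{t-1}-\nabla f(x_t)\|^2.
\end{aligned}$$

*Step 1: a low value makes staying unlikely.* Apply Lemma 1 with $F=f$, $x^\circ=x^\star$ and any $s\ge t_0$. By (F3) and the orthogonality of martingale differences, $\mathbb E[\|\eta_t\|^2|\mathcal F_s]\le C\rho_t$.

On $A$, inequality (10) implies $W_{t+1}\le(1+c\epsilon_t)W_t+C\epsilon_t\|\eta_t\|^2$. We sum this unstable recursion from infinity, as in Brandière & Duflo (1996). Since $W_t$ is bounded below and $\prod(1+c\epsilon_t)=\infty$,

$$W_t^-\le C\sum_{j\ge t}\epsilon_j\|\eta_j\|^2\prod_{i=t}^j(1+c\epsilon_i)^{-1}\quad\text{on }A.$$

The weights $\epsilon_j\prod_{i=t}^j(1+c\epsilon_i)^{-1}$ sum to $1/c$. Therefore

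$$\mathbb E[W_t^-1_A|\mathcal F_s]\le C\rho_t,\qquad V_s^-\,\mathbb P(A|\mathcal F_s)\le C\rho_s,\tag{13}$$

where the second bound is the case $t=s$.

*Step 2: paths that stay are often close to the saddle.* Now take $s=t_0$. The variable $W_{t_0}$ is bounded, because $v_t$ is bounded and $h(\hat x_t)\le h(x_t)-v_t^Td_t$. On $A$, (10) gives $W_{t+1}^+\le(1-c\epsilon_t)W_t^++C\epsilon_t\|\eta_t\|^2$. By (F2) and (13), $\mathbb E[|W_t|1_A]\le C\rho_t$.

Sum (10) over a late block $I$ of length between 1 and 2. This gives $\sum_{t\in I}\epsilon_t\mathbb E[H_t1_A]\le C\max_{t\in I}\rho_t$. Since $J_t\le C(H_t+\|\eta_{t-1}\|^2)$, every such block contains a deterministic time $t$ with

$$\mathbb E[J_t1_A]\le C\rho_t.\tag{14}$$

*Step 3: there is a lower point at every scale.* For $0<R\le\delta$, let $z$ minimize

$$U(x)+\tfrac\gamma2\big((\|x-x^\star\|-R/2)^+\big)^2$$

over the ball $\|x-x^\star\|\le R$. The minimum is negative because $x^\star$ is a saddle, so $z\ne x^\star$. If $z$ were interior to the ball, first-order optimality would give $\mathrm{dist}(0,\partial U(z))<\gamma\|z-x^\star\|$, contrary to (6). Hence

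$$\|z-x^\star\|=R,\qquad U(z)\le-\gamma R^2/8.\tag{15}$$

*Step 4: the cost of reaching a low value.* Let $K\ge1$. The constants $c,C$ below do not depend on $K$. For large $s$, take $z$ from (15) with $R^2=K\rho_s$, and put $F(x)=f(x)+L\|x-z\|^2$. Then $\nabla F$ is $3L$-Lipschitz and $U_F$ is $L$-strongly convex. So Lemma 1 applies, with starting time $s$, $x^\circ=\arg\min U_F$ and $\gamma=L$. In this step, $W_t\ge0$, $e_t$ and $\eta_t$ refer to this choice.

From (15) and $U(x)\ge-\frac L2\|x-x^\star\|^2$, we have

$$\min U_F\le-\frac{\gamma K\rho_s}8,\qquad U_F(x)\ge\frac L4\|x-z\|^2-\frac{3L}2K\rho_s,\tag{16}$$

where $\gamma$ is again the constant in (6). We condition on $\mathcal F_s$ and work on the event $G_s=\{J_s\le K\rho_s\}$. There, (16) gives $W_s\le CK\rho_s$.

Choose $\ell\ge1$ with $Ke^{-c\ell}\le1$, where $c$ is the constant in (10) for $F$. Let $\{s,\dots,s'-1\}$ be the shortest block of length at least $\ell$ that starts at $s$. Let $\nu$ be the first time $t\ge s$ with $x_t\notin B$. For $s\le t<s'$, set

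$$\psi_t=2L(x_t-z),\qquad Z_t=1+\psi_t^T\Sigma_t^{-1}\xi_t\qquad\text{if }t<\nu,$$

and set $\psi_t=0$, $Z_t=1$ otherwise. Our choice of $\delta$ ensures $|Z_t-1|\le1/2$, and $\mathbb E[Z_t|\mathcal F_t]=1$. Thus $\prod Z_t$ is the density of a probability measure $\mathbb Q$, and

$$\mathbb E_{\mathbb Q}[\xi_t|\mathcal F_t]=\psi_t,\qquad\mathbb E_{\mathbb Q}[\log Z_t|\mathcal F_t]\le\mathbb E_{\mathbb Q}[Z_t-1|\mathcal F_t]\le\|\psi_t\|^2/\lambda.$$

Before time $\nu$, the error $g_t-\nabla F(x_t)$ equals $\xi_t-\psi_t$, which is a bounded martingale difference under $\mathbb Q$. Hence $\mathbb E_{\mathbb Q}[\|\eta_t\|^21_{t<\nu}]\le C\rho_s$. Iterating (10) with $H_t\ge W_t\ge0$ gives

$$\mathbb E_{\mathbb Q}[W_t1_{t<\nu}]\le C\rho_s\Big(1+K\exp\Big(-c\sum_{j=s}^{t-1}\epsilon_j\Big)\Big),\qquad s\le t\le s'.\tag{17}$$

By (16) and (17), $\mathbb E_{\mathbb Q}\|\psi_t\|^2\le CK\rho_s$. By (F1), $s'-s\le C\ell/\epsilon_s$ for large $s$. The relative entropy therefore satisfies

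$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le CK\ell/\theta_s.\tag{18}$$

At the end of the block,

$$v_{s'-1}-\nabla f(x_{s'})=e_{s'}+\eta_{s'-1}+2L(x_{s'}-z).$$

The squared norm of the right side is at most $4\|e_{s'}\|^2+4\|\eta_{s'-1}\|^2+8L^2\|x_{s'}-z\|^2$. Using $\theta_{s'}\le m/(8L)$ and (16), we obtain

$$V_{s'}\le4W_{s'}+\frac{\|\eta_{s'-1}\|^2}{2L}-\frac{\gamma K\rho_s}8.$$

Define $E_s=\{\nu\le s'\}\cup\{V_{s'}\le-\gamma K\rho_s/16\}\in\mathcal F_{s'}$. By (17) and Markov's inequality, $\mathbb Q(E_s)\ge1-C/K\ge1/2$ when $K$ is large. We now use the inequality behind the usual large deviation lower bounds,

$$\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.$$

Together with (18), it gives a constant $C_K$ such that, for all large $s$,

$$\mathbb P(E_s|\mathcal F_s)\ge\tfrac14e^{-C_K/\theta_s}\,1_{G_s}.\tag{19}$$

*Step 5: repeated attempts.* Suppose $\mathbb P(A)>0$, and fix $K$ large. By Step 2 there are late deterministic times $s_1<s_2<\cdots$ that satisfy (14), such that $s_{j+1}\ge s_j'$ and each block $\{s_j,\dots,s_{j+1}-1\}$ has length at most $\ell+3$. Put $q_j=\exp(-C_K/\theta_{s_j})$. By (F1) and (4) with $c=2C_K$, we have $\sum q_j=\infty$.

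On $A\cap E_{s_j}$, inequality (13) gives $\mathbb P(A|\mathcal F_{s_j'})\le C/K\le1/2$. By Lévy's zero-one law, these conditional probabilities tend to 1 almost surely on $A$. So only finitely many $E_{s_j}$ occur there. The conditional Borel–Cantelli lemma and (19) then imply

$$\textstyle\sum_jq_j1_{G_{s_j}}<\infty\quad\text{almost surely on }A.$$

Choose $A'\subseteq A$ with $\mathbb P(A')\ge\mathbb P(A)/2$ on which this sum is bounded. Then $\sum_jq_j\mathbb P(A'\cap G_{s_j})<\infty$. But (14) gives $\mathbb P(A\setminus G_{s_j})\le C/K\le\mathbb P(A)/4$, so $\mathbb P(A'\cap G_{s_j})\ge\mathbb P(A)/4$. This contradicts $\sum q_j=\infty$. □

**Proof of part (ii).** The stationary set $\mathcal Z$ is nonempty and compact, and its points are isolated, so it is finite. By (6), compactness and the closedness of the graph of $\partial U$, there is $\gamma'>0$ with $\mathrm{dist}(0,\partial U(x))\ge\gamma'\mathrm{dist}(x,\mathcal Z)$ on $\mathbb X$.

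Apply Lemma 1 with $F=f$ and $s=0$. Since $\sum\epsilon_t\rho_t<\infty$, we have $\sum\epsilon_t\|\eta_t\|^2<\infty$ w.p.1. Then (9) gives $\sum\epsilon_t(\|d_t\|^2+\|e_t\|^2)<\infty$. By (12), $R_t=\mathrm{dist}(x_t,\mathcal Z)$ satisfies $\sum\epsilon_tR_t^2<\infty$.

Moreover, $|R_{t+1}^2-R_t^2|\le\epsilon_t(R_t^2+2\|d_t\|^2)$ is summable. Thus $R_t$ converges, and its limit is 0 by (F1). Since $x_{t+1}-x_t\to0$, the iterates converge to a single point of $\mathcal Z$. By part (i), this point is w.p.1 not a saddle. □

## B APPENDIX: PROOF OF THEOREM 2

Suppose that $\sum\epsilon_te^{-c_0/\theta_t}<\infty$ for some $c_0>0$. By (F1), this forces $\theta_t\to0$. For $0<\kappa<1/\epsilon_0$ and a scalar sequence $\phi$, define its running average by

$$S_0^\kappa[\phi]=0,\qquad S_{t+1}^\kappa[\phi]=(1-\kappa\epsilon_t)S_t^\kappa[\phi]+\epsilon_t\phi_t.$$

The next lemma shows that the averaged rectified noise never becomes small relative to $\sqrt{\rho_t}$.

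**Lemma 2.** *Let $N_t=\sum_{j\le t}w_{t,j}\zeta_j$, where the $\zeta_j$ are independent uniform signs. Then, w.p.1,*

$$0<\liminf_{t\to\infty}\frac{S_t^\kappa[N^-]}{\sqrt{\rho_t}}\le\limsup_{t\to\infty}\frac{S_t^\kappa[N^-]}{\sqrt{\rho_t}}<\infty.$$

*Proof.* By (F3), $\mathbb EN_t^2\le C\rho_t$. Induction on the recursion $\mathbb EN_t^2=(1-\rho_t)^2\mathbb EN_{t-1}^2+\rho_t^2$ gives $\mathbb EN_t^2\ge\min(\rho_0,\frac12)\rho_t$. By symmetry and Khintchine's inequality, $\mathbb EN_t^-\asymp\sqrt{\rho_t}$.

Fix $\ell\ge1$ and partition time into blocks of length between $\ell$ and $\ell+1$. For a late block $I$ starting at $s$, let $\Phi_I=\sum_{t\in I}\epsilon_tN_t^-$. Then

$$c\ell\sqrt{\rho_s}\le\mathbb E\Phi_I\le C\ell\sqrt{\rho_s}.$$

Up to and including (20), the constants do not depend on $\ell$.

The function $\Phi_I$ is convex in the signs. To bound its Lipschitz constant, consider the matrix $(w_{t,j})$ with rows $t\in I$, where $w_{t,j}=0$ for $j>t$. Its row sums are at most 1. In each column, the first nonzero entry is at most $C\rho_s$, and each later entry is at most $1-\rho_s/2$ times its predecessor. The column sums are thus at most $C$, and so is the operator norm, by the Schur test. The squared Lipschitz constant of $\Phi_I$ is therefore at most $C\sum_{t\in I}\epsilon_t^2\le C\ell\epsilon_s$.

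The inequality of Talagrand (1995) implies that a convex $D$-Lipschitz function of independent uniform signs deviates from its mean by more than $a$ with probability at most $Ce^{-ca^2/D^2}$, with universal constants. Hence

$$\mathbb P\big(|\Phi_I-\mathbb E\Phi_I|>\tfrac12\mathbb E\Phi_I\big)\le Ce^{-c\ell/\theta_s}\le C\sum_{t\in I}\epsilon_te^{-c\ell/(2\theta_t)}.\tag{20}$$

Choose $\ell$ with $c\ell\ge2c_0$. By the Borel–Cantelli lemma, w.p.1 we have $\Phi_I\asymp\sqrt{\rho_s}$ on all late blocks.

If $t$ lies in the block following $I$, then $S_t^\kappa\ge e^{-4\kappa(\ell+1)}\Phi_I$. With (F1), this proves the lower bound. For the upper bound, combine (F1) with $S_{s'}^\kappa\le e^{-\kappa\ell}S_s^\kappa+\Phi_I$ and with $S_t^\kappa\le S_s^\kappa+\Phi_I$ for $t\in I$. □

**Choice of the constants.** Let $\bar x_t=\sum_jw_{t,j}x_j$, and define $\bar u_t$, $\bar y_t$ and $\bar p_t$ in the same way. Since $\hat x_t\ge0$, we have $x_{t+1}\ge(1-\epsilon_t)x_t$ coordinatewise. It follows that $\bar x_t\le\Lambda_tx_t$, where

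$$\Lambda_0=\rho_0,\qquad\Lambda_t=\frac{1-\rho_t}{1-\epsilon_{t-1}}\Lambda_{t-1}+\rho_t.$$

The fraction is eventually at most $1-\rho_t/2$, so $\Lambda=\sup_t\Lambda_t$ is finite.

Choose $0<\omega\le\min\{1/M,1/(\sigma+1)\}$ so small that $\kappa=1+\omega\Lambda<1/\epsilon_0$. By (F2), there is $C_1$ with $S_t^\kappa[\sqrt\rho]\le C_1\sqrt{\rho_t}$ for all $t$.

Let $N_{t,i}=\sum_jw_{t,j}\zeta_{j,i}$ be the filtered noise in coordinate $i$. The variables

$$a_i=\inf_{t\ge1}S_t^\kappa[N_{\cdot,i}^-]/\sqrt{\rho_t},\qquad i\le k,$$

are independent, identically distributed and bounded. By Lemma 2, $a_i>0$ almost surely on the event $\zeta_{0,i}=-1$. So $a=\frac12\mathbb Ea_1$ is positive. Set $c_1=\min\{1,\sigma a/(4C_1)\}$.

Next define $Y_0=Y_1=1$ and

$$Y_{t+1}=(1-\epsilon_t)Y_t+\epsilon_t\sigma N_{t,n}^-/m,\qquad t\ge1.$$

By Lemma 2 and (F2), $\sup_tY_t/\sqrt{\rho_t}$ is finite w.p.1. Neither its law nor any of the constants above depends on $n$. By the law of large numbers, there is thus a constant $K$ such that, for all large $n$, the event

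$$\frac1k\sum_{i=1}^ka_i\ge a,\qquad Y_t\le K\sqrt{\rho_t}\ \text{ for all }t\tag{21}$$

has probability at least $\pi$. This event involves only the noise. We work on it from now on.

**Proof of part (ii).** We show by induction that $y_t\le Y_t$. This is clear for $t=0,1$. Let $t\ge1$, and suppose that $y_j\le Y_j$ for $j\le t$ and that $\|b\|_\infty\le c_1\sqrt{\rho_t}$.

For $j\le t$ and $i\le k$, the momentum is

$$v_{j,i}=\bar u_{j,i}+\bar y_j/\sqrt k+\sigma N_{j,i}+b_i\textstyle\sum_lw_{j,l}.$$

In particular, $v_{j,i}^-\le\sigma+1$. The subproblem clips $u_{j,i}-v_{j,i}/\tau_{j,i}$ to $[0,1]$, so

$$\hat u_{j,i}\ge\min\{1,v_{j,i}^-/M\}\ge\omega v_{j,i}^-\ge\omega\Big(\sigma N_{j,i}^--\Lambda u_{j,i}-\Big(\frac{\Lambda K}{\sqrt k}+c_1\Big)\sqrt{\rho_j}\Big).$$

Inserting this into the weight update and summing over $i$ gives

$$p_{j+1}\ge(1-\kappa\epsilon_j)p_j+\epsilon_j\omega\Big(\frac\sigma{\sqrt k}\sum_{i=1}^kN_{j,i}^--(\Lambda K+c_1\sqrt k)\sqrt{\rho_j}\Big).$$

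Since $p_0\ge0$, it follows from (21) that, for $1\le j\le t$ and large $k$,

$$p_j\ge\omega\big(\sigma a\sqrt k-C_1\Lambda K-C_1c_1\sqrt k\big)\sqrt{\rho_j}\ge\tfrac12\omega\sigma a\sqrt{k\rho_t}.$$

The weights $w_{t,1},\dots,w_{t,t}$ sum to at least $\rho_1$. Therefore

$$\bar p_t\ge\tfrac12\rho_1\omega\sigma a\sqrt{k\rho_t}\ge\big((\Lambda+M)K+c_1\big)\sqrt{\rho_t},$$

provided $n\ge n_0$, where $n_0$ does not depend on $t$, $x_0$, $b$ or the gains. The last coordinate of the momentum then satisfies

$$v_{t,n}\ge\bar p_t-\bar y_t-c_1\sqrt{\rho_t}+\sigma N_{t,n}\ge My_t+\sigma N_{t,n}.$$

Consequently $\hat y_t\le(y_t-v_{t,n}/\tau_{t,n})^+\le\sigma N_{t,n}^-/m$. This gives $y_{t+1}\le Y_{t+1}$ and completes the induction. □

**Proof of part (i).** Let $b=0$. By part (ii), $y_t\to0$. So for large $t$, the bound (8) holds at every feasible point within distance $1/4$ of $x_t$. Apply Lemma 1 with $F=f$, $x^\circ=0$ and $s=0$. Since $|N_{t,i}|\le1$, inequality (10) gives

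$$W_{t+1}\le(1-c\epsilon_t)W_t+C\sigma^2\epsilon_t\sum_{i=1}^n|N_{t,i}|.$$

Lemma 2, applied to the signs and to their negatives, shows that $S_t^c[|N_{\cdot,i}|]\to0$ for every $i$, outside a null set that does not depend on $x_0$ or on the gains. Hence $\limsup_tW_t\le0$. Finally, $W_t\ge\frac12\|u_t\|^2-\frac12y_t^2$ and $y_t\to0$, so $u_t\to0$. Thus $x_t$ converges to the saddle. □
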